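# Smoothed Calmness of Linear Bilevel Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling constraints can make the optimal value of a linear bilevel problem jump under arbitrarily small changes of the right-hand sides. We show that this instability does not survive a small amount of noise, whereas another one does. We consider bounded problems with continuous variables in which every entry of the data carries independent Gaussian noise. With high probability, the optimal-value function is calm with a polynomial modulus on a neighborhood of inverse polynomial radius. This holds for errors in all data except for the follower's cost vector and the matrix of the follower's variables in the lower level. Optimal solutions move by a polynomial times the square root of the error, up to a logarithmic factor. The exception is necessary: for a family of instances with inverse polynomial noise, an exponentially small optimality tolerance for the follower changes the optimal value by a constant. Nevertheless, with high probability, a feasible instance has a nearly optimal leader's decision that withstands inverse polynomial errors of all these kinds.

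*Key words and phrases.* Linear bilevel optimization, Coupling constraints, Approximate feasibility, Calmness, Smoothed analysis.

## 1. Introduction

In a bilevel problem, a leader decides first and a follower reacts optimally. Linear models of this type can now be solved at considerable size (Kleinert et al. 2021). However, their data are measured and solvers use tolerances, so what is actually solved is a neighbor of the intended problem. Lefebvre et al. (2026) determined when this is harmless for problems of the form

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\ge a,\\
& y\in\operatorname*{arg\,min}_{y'}\{e^\top y' : Cx+Dy'\ge b\},
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$, $a\in\mathbb R^m$, and $b\in\mathbb R^\ell$. For bounded problems without coupling constraints ($B=0$), they prove that the solution-set mapping is calm under perturbations of $a$ and $b$. With coupling constraints, they show that solutions and optimal values can jump for three of the four combinations of level and sign.

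Their counterexamples are degenerate and disappear under generic changes of the data. This alone does not justify any practical tolerance. The feasible set of (1) can consist of exponentially many polyhedra, and a union bound over them only gives stability in an exponentially small neighborhood. We therefore ask whether typical instances are stable in a neighborhood that is large enough to contain a solver's tolerance.

We answer this question in the smoothed model of Spielman and Teng (2004). An arbitrary instance with entries in $[-1,1]$ is given, and independent Gaussian noise of standard deviation $\sigma$ is added to every entry. We distinguish this *noise* from the much smaller *errors* that are made afterward. All statements concern instances whose variables are continuous and are bounded by $R$ on the shared-constraint set. *Polynomial* means polynomial in the dimensions, $R$, $1/\sigma$, and the inverse of the failure probability.

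Our main result, Theorem 2, concerns errors in $A,B,C,a,b,c,d$, which may depend on the noise. With high probability, every such error of size $\delta$ below an inverse polynomial threshold preserves feasibility and changes the optimal value by at most $\kappa\delta$, where $\kappa$ is polynomial. Optimal solutions move by at most $\kappa\sqrt\delta\log^2(1/\delta)$. In particular, this covers right-hand side errors in both levels and of both signs.

Our second result, Theorem 3, shows that $D$ and $e$ cannot be added to this list. For a family of instances with inverse polynomial noise, an exponentially small error in one entry of $D$ or $e$ changes the optimal value by a constant, with probability tending to one. The same happens if the follower is granted an exponentially small optimality tolerance.

Finally, Theorem 4 shows that these errors can only create spurious good points. With high probability, a feasible instance has a nearly optimal leader's decision that withstands inverse polynomial errors in all data and in the follower's response. It follows that sufficiently small inverse polynomial errors that are independent of the noise are harmless in all data. Table 1 summarizes the results.

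TABLE 1. Stability of the optimal value of bounded linear bilevel problems with coupling constraints and Gaussian noise. A check mark means that an inverse polynomial bound on the error suffices with high probability. A cross means that exponentially small errors can change the value by a constant.

| Type of error | Stable |
|---|---|
| Arbitrary errors in $a,b$ | ✓ Theorem 2 |
| Arbitrary errors in $A,B,C,c,d$ | ✓ Theorem 2 |
| Feasibility and complementarity tolerances, exact multipliers | ✓ Remark 2 |
| Arbitrary errors in $D$ or in $e$ | ✗ Theorem 3 |
| Optimality tolerance for the follower | ✗ Theorem 3 |
| Errors in all data that are independent of the noise | ✓ Corollary 1 |

The main tool is Theorem 1. The follower may have exponentially many optimal bases, and their basis matrices need not be well conditioned. We show that all of them become well conditioned once the leader's columns are appended. The reason is that the effective number of bases and the cost of a nearly singular matrix both have the exponent $n_x$.

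We close with related work. For linear problems without coupling constraints, Beck et al. (2023) prove error bounds whose constants have polynomial encoding length and may thus be exponentially large. Sugishita and Carvalho (2026) also study sensitivity without coupling constraints. Still (2002) gives a genericity analysis of (1), and Royset (2024) constructs stable reformulations of general bilevel problems without quantifying convergence rates. Smoothed condition bounds are known for linear optimization (Dunagan et al. 2011) and for integer optimization (Beier and Vöcking 2006; Röglin and Vöcking 2007). We are not aware of such a bound in the literature for bilevel problems with coupling constraints.

Several of our techniques have precedents. Lemma 1 is a continuous relative of the gap arguments of Beier and Vöcking (2006). Sums over bases with determinant weights come from the probabilistic analysis of the simplex method (Borgwardt 1987; Spielman and Teng 2004). Shifts of the data that depend on the basis are used, e.g., by Loff and Skomra (2026). The second-moment argument for Theorem 3 follows the analysis of random partitioning (Karmarkar et al. 1986).

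Section 2 introduces the model, and Section 3 contains the conditioning result. Section 4 treats errors that leave $D$ and $e$ unchanged, and Section 5 treats the remaining ones. We conclude in Section 6.

## 2. Preliminaries

We collect all data of (1) in a vector $Z$, which we call an instance. We write $w=(x,y)$, $q=(c,d)$, $G=(A,B)$, $M=(C,D)$, $n=n_x+n_y$, and $N=n+m+\ell$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the vector of ones, and $\mathbf 1_i$ is a unit vector.

The optimal value is $v(Z)$ and the solution set is $\mathcal S(Z)$. An instance is *feasible* if (1) has a feasible point. It is *$R$-bounded* if its shared-constraint set $\{w: Gw\ge a,\ Mw\ge b\}$ lies in $[-R,R]^n$.

**Standing Assumption.** *It holds $n_x,n_y,\ell\ge1$ and $Z=\bar Z+\sigma\Xi$, where $\bar Z$ is fixed with entries in $[-1,1]$, $\Xi$ has independent standard normal entries, and $0<\sigma\le1$. Moreover, $R\ge1$ and $\Gamma\ge100N^2R/\sigma$.*

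All bounds are powers of $\Gamma$, whose exponents we have not tried to optimize. Failure probabilities are of order $1/\Gamma$ and can thus be reduced by increasing $\Gamma$.

Since $Z$ has at most $N^2$ entries, Markov's inequality shows that $\|Z-\bar Z\|\le\Gamma/2$, and hence $\|Z\|\le\Gamma$, holds with probability at least $1-1/\Gamma$. We also use two standard facts. If $X$ is Gaussian with covariance matrix $\sigma^2\mathrm{Id}$ and $f$ takes values in $[0,1]$, then

$$|\mathbb Ef(X+h)-\mathbb Ef(X)|\le\|h\|/\sigma.\tag{2}$$

If $X\in\mathbb R^k$ is Gaussian with covariance matrix at least $s^2\mathrm{Id}$, then

$$\mathbb P(\|X\|\le r)\le(r/s)^k.\tag{3}$$

A *basis* is a set $I\subseteq[\ell]$ of $n_y$ rows for which $D_I$ is invertible. It is *dual feasible* if $\lambda_I:=D_I^{-\top}e>0$. The family $\mathcal I$ of dual feasible bases only depends on $(D,e)$. For a *margin* $t\in\mathbb R$, let

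$$Q_I(Z,t):=\{w: M_Iw=b_I,\ M_jw\ge b_j+t\ \text{for } j\notin I,\ Gw\ge a+t\mathbf 1\}.$$

Almost surely, any $n_y$ rows of $\hat D:=\binom{D}{e^\top}$ are linearly independent, and we assume this from now on. By linear optimization duality and Carathéodory's theorem, every instance $Z'$ with the same $(D,e)$ as $Z$ has the feasible set

$$\bigcup_{I\in\mathcal I}Q_I(Z',0).\tag{4}$$

**Remark 1.** *Since the multipliers are positive, the follower has at most one optimal response in all these instances. Hence, their optimistic and pessimistic versions coincide.*

It is convenient to truncate the objective. Let $\psi:=\min\{1,\psi_0\}$ with

$$\psi_0(w):=\frac12+\frac{q^\top w}{8R\|q\|_1}+\frac{\max\{0,\|w\|_\infty-2R\}}{2R}.$$

The function $\psi$ is $1$-Lipschitz and takes values in $[1/4,1]$. On $[-2R,2R]^n$, it is affine and at most $3/4$. Moreover, $\psi(w)<1$ implies $\|w\|\le\rho:=4NR$. We always form $\psi$ with the vector $q$ of $Z$ and set

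$$V_I(Z',t):=\min_{w\in Q_I(Z',t)}\psi(w),\qquad V(t):=\min_{I\in\mathcal I}V_I(Z,t),$$

where empty minima equal $1$. If $Z$ is $R$-bounded, then $V(0)=1/2+v(Z)/(8R\|q\|_1)$ if $Z$ is feasible, and $V(0)=1$ otherwise.

The optimal value is not monotone in $b$, because a row is an equation for some bases and an inequality for others. The first lemma separates these two roles.

**Lemma 1.** *For $I\in\mathcal I$, let $\beta_I\in[0,\infty]$ only depend on $(D,e)$, and let*

$$U(Z,t):=\min\Big\{1,\ \min_{I\in\mathcal I}\big(V_I(Z,t)+\beta_I\big)\Big\}.$$

*Then $U$ is nondecreasing in $t$, and $\mathbb E[U(Z,t')-U(Z,t)]\le N(t'-t)/\sigma$ holds for $t\le t'$.*

*Proof.* Monotonicity is clear. We give each of the $m+\ell$ rows its own margin $t_j$ and raise these margins from $t$ to $t'$ one at a time. Consider row $j$, and condition on all data except for its right-hand side $r_j$. Then $U=\min\{U_1,U_2\}$, where $U_1$ is formed with the bases that contain $j$ and $U_2$ with all other bases. The term $U_1$ does not depend on $t_j$. The term $U_2$ is a nondecreasing function of $r_j+t_j$ with values in $[0,1]$. Thus, $U$ increases by no more than $U_2$ does, which by (2) is at most $(t'-t)/\sigma$ in expectation. ∎

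## 3. Conditioning of the Nearly Feasible Bases

Lemma 1 provides room in the inequalities of $Q_I$. To absorb errors in the equations, we need a bound on the smallest singular value $s_{\min}(M_I)$ of the $n_y\times n$ matrix $M_I$.

We call $I\in\mathcal I$ *nearly feasible* if there is a point $w$ with

$$\|w\|\le\rho,\qquad\|M_Iw-b_I\|\le\Gamma^{-7},\qquad Mw\ge b-\Gamma^{-7}\mathbf 1.\tag{5}$$

We call $Z$ *$\Gamma$-regular* if $\|Z\|\le\Gamma$ and if $s_{\min}(M_I)\ge\Gamma^{-38}$ holds for every nearly feasible $I\in\mathcal I$.

**Theorem 1.** *The instance $Z$ is $\Gamma$-regular with probability at least $1-2/\Gamma$.*

*Proof.* Set $\mu:=\Gamma^{-1}$, $\tau:=\Gamma^{-5}$, and $r:=\Gamma^{-18}$, and let $\omega$ be the volume of the unit ball in $\mathbb R^{n_x}$. For a set $I$ of $n_y$ rows, let $\chi_I$ be the indicator of the event

$$s_{\min}(M_I)<\Gamma^{-38},\qquad\|M_I\|\le\Gamma,\qquad\|e\|\le\Gamma.$$

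Let $\mathcal E_I$ be the event that $\|Z-\bar Z\|\le\Gamma/2$, that $I\in\mathcal I$ is nearly feasible, and that $\chi_I=1$. It suffices to prove $\sum_I\mathbb P(\mathcal E_I)\le1/\Gamma$.

With $f_I$ denoting the density of $b_I$, define

$$\pi_I(w):=f_I(M_Iw)\prod_{j\notin I}\mathbb P(b_j\le M_jw\mid M).$$

*Step 1: Integration over $b$.* Fix $M$ with $\|M\|\le\Gamma$, and let $s_1,\dots,s_{n_y}>0$ be the singular values of $M_I$. Consider the cube $[-\Gamma^{-7},\Gamma^{-7}]^{n_y}$ in the basis of left singular vectors. Divide its $i$th side into $k_i:=\lceil\sqrt{n_y}\,\Gamma^{-7}/(\tau s_i)\rceil$ equal parts. Every vector of norm at most $\Gamma^{-7}$ then has the form $u+M_Iz$, where $u$ is the center of one of the resulting boxes and $\|z\|\le\tau$. Moreover, $k_is_i\le\max\{s_i,\mu\}$ holds, so that

$$\prod_ik_is_i\le J_I:=\det(M_IM_I^\top+\mu^2\mathrm{Id})^{1/2}.\tag{6}$$

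Suppose that $w$ satisfies (5), and write $M_Iw-b_I=u+M_Iz$ in this way. Define $h$ by $h_I=u$ and $h_j=-\Gamma^{-7}-2\Gamma\tau$ for $j\notin I$. Let

$$K_I(b):=\{w':\|w'\|\le\rho+1,\ M_Iw'=b_I,\ Mw'\ge b\}.$$

Then $K_I(b+h)$ contains an $n_x$-dimensional ball of radius $\tau$ around $w-z$.

We have $\|h\|\le\Gamma^{-3}$. Hence, for $\|b-\bar b\|\le\Gamma/2$, the density at $b$ is at most twice the density at $b+h$. By Markov's inequality, the right-hand sides that belong to a given center $u$ thus have probability at most $2\,\mathbb E_b[\operatorname{vol}_{n_x}K_I(b)]/(\omega\tau^{n_x})$. The coarea formula for the linear map $M_I$ gives

$$\mathbb E_b[\operatorname{vol}_{n_x}K_I(b)]=\prod_is_i\int_{\|w\|\le\rho+1}\pi_I(w)\,dw.$$

Summing over the centers and using (6), we obtain

$$\mathbb P(\mathcal E_I)\le\frac{2}{\omega\tau^{n_x}}\int_{\|w\|\le\rho+1}\mathbb E\big[1_{I\in\mathcal I}\,\chi_IJ_I\,\pi_I(w)\big]\,dw.\tag{7}$$

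*Step 2: Integration over $M_I$ and $e$.* Let $\Lambda_I:=(1+\|\lambda_I\|^2)^{1/2}$. We claim that every $w$ with $\|w\|\le\rho+1$ satisfies

$$\mathbb E\big[1_{I\in\mathcal I}\,\chi_IJ_I\,\pi_I(w)\big]\le\Gamma^5(2\Gamma^3r)^{n_x}\,\mathbb E\big[1_{I\in\mathcal I}\,\Lambda_I|\det D_I|\,\pi_I(w)\big].\tag{8}$$

The rows outside $I$ contribute the same factor to both sides. On both sides, we substitute $e=D_I^\top\lambda$ with $\lambda>0$, which has the Jacobian $|\det D_I|$. We fix $\lambda$ and write $\Lambda=(1+\|\lambda\|^2)^{1/2}$. It then suffices to show

$$\mathbb E'\big[|\det D_I|\,J_I\chi_I\big]\le\Gamma^5(2\Gamma^3r)^{n_x}\Lambda\,\mathbb E'\big[(\det D_I)^2\big],\tag{9}$$

where $\mathbb E'$ refers to the Gaussian law of $M_I$ with density proportional to

$$\exp\Big(-\frac{\|M_I-\bar M_I\|^2+\|M_Iw-\bar b_I\|^2+\|D_I^\top\lambda-\bar e\|^2}{2\sigma^2}\Big).$$

After an orthogonal transformation of the rows, we may assume $\lambda=\|\lambda\|\mathbf 1_1$. This leaves all quantities in (9) unchanged and makes the rows $M_i=(C_i,D_i)$, $i\in[n_y]$, independent.

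Let $H$ arise from $D_I$ by multiplying the first row by $\Lambda$. For each row, the quadratic part of the above numerator is at most $(1+\|w\|^2)\|(C_i,H_i)\|^2$. Thus, the rows $(C_i,H_i)$ are independent Gaussian vectors with covariance matrices at least $\tilde\sigma^2\mathrm{Id}$, where $\tilde\sigma:=\sigma/(6NR)\ge\sqrt{n_y}\,\mu$.

Write $\Psi(H):=\det(HH^\top+\mu^2\mathrm{Id})$, and let $H_{-S}$ be $H$ without the rows in $S$. The expected squared distance of a row of $H$ to a fixed proper subspace is at least $\tilde\sigma^2$. Adding the rows of $S$ one by one gives $\mathbb E'(\det H)^2\ge\tilde\sigma^{2|S|}\,\mathbb E'\det(H_{-S}H_{-S}^\top)$. Hence,

$$\mathbb E'\Psi(H)=\sum_S\mu^{2|S|}\,\mathbb E'\det(H_{-S}H_{-S}^\top)\le\Big(1+\frac1{n_y}\Big)^{n_y}\mathbb E'(\det H)^2\le3\,\mathbb E'(\det H)^2.\tag{10}$$

Now suppose $\chi_I=1$. The singular values of $D_I$ do not exceed those of $H$, and $C_I$ has $n_x$ columns. Thus, $J_I^2\le(1+\Gamma^2/\mu^2)^{n_x}\Psi(H)$, which implies

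$$|\det H|\,J_I\le(2\Gamma^2)^{n_x}\Psi(H).\tag{11}$$

Moreover, at least one of the following events occurs:

- $\mathcal A_1$: $\|C_1\|\le r$;
- $\mathcal A_i$ for some $i\ge2$: the row $M_i$ has distance at most $r$ to the span of the other rows.

To see this, take a unit vector $\nu$ with $\|\nu^\top M_I\|<\Gamma^{-38}$. If $|\nu_i|\ge\Gamma^{-20}$ for some $i\ge2$, then $\mathcal A_i$ occurs. Otherwise, $|\nu_1|\ge1/2$ and $\|M_1\|\le2(\Gamma^{-38}+\sqrt{n_y}\,\Gamma^{-19})\le r$.

The span of $n_y-1$ rows has codimension greater than $n_x$. By (3), each $\mathcal A_i$, $i\geq 1$, therefore has probability at most $(\Gamma r)^{n_x}$, conditionally on the rows other than $i$.

The ratio $\Psi(H)/\Psi(H_{-i})$ is the squared distance of the $i$th row of $(H,\mu\mathrm{Id})$ to the span of its other rows. It thus lies between $\mu^2$ and $\|H_i\|^2+\mu^2$. If $\chi_I=1$, the latter is at most $3\Gamma^2$, where we use $\|H_1\|^2=\|D_1\|^2+\|e\|^2$. Consequently,

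$$\mathbb E'[\Psi(H)\chi_I]\le3\Gamma^2(\Gamma r)^{n_x}\sum_i\mathbb E'\Psi(H_{-i})\le3n_y\Gamma^4(\Gamma r)^{n_x}\,\mathbb E'\Psi(H).$$

Together with (10), (11), and $|\det H|=\Lambda|\det D_I|$, this proves (9).

*Step 3: Summation over the bases.* Fix $x$ and $(M,e)$, and let $y_I:=D_I^{-1}(b_I-C_Ix)$. The integral

$$\int_{\|y\|\le\rho+1}|\det D_I|\,\pi_I(x,y)\,dy$$

is the probability, over $b$, of the event $\mathcal O_I$ that $y_I$ is feasible for the follower and $\|y_I\|\le\rho+1$. For $I\in\mathcal I$, this event makes $I$ an optimal basis. Two different bases in $\mathcal I$ have the same dual objective value only with probability zero. Hence, $\sum_{I\in\mathcal I}\mathbb P(\mathcal O_I)\le1$.

Next, write $b=b^\perp+\zeta\mathbf 1/\sqrt\ell$ with $b^\perp\perp\mathbf 1$, and condition on $b^\perp$. The follower's optimal value is nondecreasing in $\zeta$. On $\mathcal O_I$, it has slope $\|\lambda_I\|_1/\sqrt\ell$ and absolute value at most $(\rho+1)\|e\|$. As the density of $\zeta$ is at most $1/(2\sigma)$, integrating the slope gives

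$$\sum_{I\in\mathcal I}\|\lambda_I\|_1\,\mathbb P(\mathcal O_I)\le\sqrt\ell\,(\rho+1)\|e\|/\sigma.$$

We have $\Lambda_I\le1+\|\lambda_I\|_1$ and $\mathbb E\|e\|\le\sqrt{2N}$. Thus, for every $x$,

$$\sum_I\int_{\|y\|\le\rho+1}\mathbb E\big[1_{I\in\mathcal I}\,\Lambda_I|\det D_I|\,\pi_I(x,y)\big]\,dy\le\Gamma.$$

We integrate over $\|x\|\le\rho+1\le\Gamma$ and combine the result with (7) and (8). This yields

$$\sum_I\mathbb P(\mathcal E_I)\le2\Gamma^6\big(2\Gamma^4r/\tau\big)^{n_x}=2\Gamma^6(2\Gamma^{-9})^{n_x}\le1/\Gamma.\qquad∎$$

On regular instances, errors can be repaired by moving $x$ and $y$ together.

**Lemma 2.** *Let $Z$ be $\Gamma$-regular, let $I\in\mathcal I$, and let $Z'$ be any instance with $\|Z'-Z\|\le\delta\le\Gamma^{-50}$. Set $K:=\Gamma^{41}$, and let $\|w\|\le\rho$.*

*(a) If $w\in Q_I(Z,t)$ with $t\ge0$, then $Q_I(Z',t-K\delta)$ contains a point within distance $K\delta$ of $w$.*

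*(b) If $w\in Q_I(Z',0)$, then $Q_I(Z,-K\delta)$ contains a point within distance $K\delta$ of $w$.*

*Proof.* The slack vectors of $w$ in $Z$ and $Z'$ differ by at most $\Gamma\delta$ in norm. In both cases, $I$ is thus nearly feasible for $Z$, and both $M_I$ and $M'_I$ have smallest singular value at least $\Gamma^{-38}/2$. Hence, the required equations can be restored by a step of length at most $2\Gamma^{39}\delta$. In total, every other slack changes by at most $\Gamma\delta+4\Gamma^{40}\delta\le K\delta$. ∎

## 4. Errors that Leave the Follower's Matrix and Cost Unchanged

Lemma 1 controls one margin at a time, whereas calmness requires all margins simultaneously.

**Lemma 3.** *With probability at least $1-2/\Gamma$, it holds $V(t)-V(-t)\le2\Gamma^3t$ for all $t\in[0,1]$.*

*Proof.* Let $t_0:=2^{-\lfloor\Gamma\rfloor}$. For fixed $t$, Lemma 1 and Markov's inequality show that $V(t)-V(-t)>\Gamma^3t$ has probability at most $1/(2\Gamma^2)$. With probability at least $1-1/\Gamma$, this happens for no power of two in $[t_0,1]$. By monotonicity, the claim then holds for all $t\ge t_0$.

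To handle smaller margins, fix $I$. The function $\psi_0$ is a maximum of $2n+1$ affine functions. Thus, minimizing it over $Q_I(Z,t)$ is a linear problem with at most $2N$ constraints, whose dual has at most $4^N$ basic solutions. As a function of $t$, its value has at most $2\cdot4^N$ breakpoints, including the endpoints of its domain.

Changing $t$ is the same as shifting $a$ and $(b_j)_{j\notin I}$ along $\mathbf 1$. If we condition on everything except for this component of the noise, each breakpoint is Gaussian with standard deviation at least $\sigma/\sqrt N$. Hence, the probability that some $I$ has a breakpoint in $[-t_0,t_0]$ is at most $2\cdot8^N\Gamma t_0\le1/\Gamma$.

If there is no such breakpoint, then $V$ is a minimum of affine functions on $[-t_0,t_0]$ and is thus concave there. For $0<t\le t_0$, we get

$$\frac{V(t)-V(-t)}{2t}\le\frac{V(0)-V(-t_0)}{t_0}\le\Gamma^3.\qquad∎$$

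To pass from values to solutions, we use a standard consequence of concavity in the cost vector.

**Lemma 4.** *Let $F\subseteq[-2R,2R]^n$ be non-empty, compact, and independent of $q$, and let $\gamma>0$. The set of points $w\in F$ with $q^\top w\le\min_{w'\in F}q^\top w'+\gamma$ has expected diameter at most $\Gamma\sqrt\gamma/2$.*

*Proof.* Let $h(q):=\min_{w\in F}q^\top w$, $s:=\sqrt\gamma$, and $g_j(q):=(h(q+s\mathbf 1_j)-h(q))/s\in[-2R,2R]$. Every point $w$ of the set satisfies $h(q\pm s\mathbf 1_j)\le h(q)+\gamma\pm sw_j$, i.e.,

$$g_j(q)-s\le w_j\le g_j(q-s\mathbf 1_j)+s.$$

By (2), the expected length of this interval is at most $(4R/\sigma+2)s$. Summing over $j$ proves the claim. ∎

We can now prove the main result.

**Theorem 2.** *With probability at least $1-5/\Gamma$, the following holds for every instance $Z'$ that has the same $D$ and $e$ as $Z$ and satisfies $0<\delta:=\|Z'-Z\|\le\Gamma^{-50}$. If $Z$ and $Z'$ are $R$-bounded, then they are either both feasible or both infeasible. In the feasible case,*

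$$|v(Z')-v(Z)|\le\Gamma^{46}\delta,$$

*and all $w'\in\mathcal S(Z')$ and $w^*\in\mathcal S(Z)$ satisfy*

$$\|w'-w^*\|\le\Gamma^{26}\sqrt\delta\,\log_2^2(1/\delta).$$

*Proof.* For $t=2^{-k}$ with $k\ge1$, let

$$F_t:=[-2R,2R]^n\cap\bigcup_{I\in\mathcal I}Q_I(Z,-t).$$

These sets are independent of $q$. By Lemma 4, Markov's inequality, and a union bound, the following holds with probability at least $1-1/\Gamma$: for all $k$, the set of $\Gamma^6t$-optimal points of $F_t$ has diameter at most $\Gamma^5k^2\sqrt t$. We assume this as well as the events of Theorem 1 and Lemma 3.

Let $V':=\min_{I\in\mathcal I}V_I(Z',0)$. By (4), this is the minimum of $\psi$ over the feasible set of $Z'$. Lemma 2 gives

$$V(-K\delta)-K\delta\le V'\le V(K\delta)+K\delta.$$

Hence, Lemma 3 yields $|V'-V(0)|\le3\Gamma^{44}\delta<1/4$. Each of the two values equals $1$ if its instance is infeasible and is at most $3/4$ otherwise. This proves the claim on feasibility.

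In the feasible case, undoing the scaling of $\psi$ costs the factor $8R\|q\|_1\le8R\sqrt n\,\Gamma$. Replacing $q$ by $q'$ costs at most $\rho\delta$. This proves the bound on the values.

Finally, choose $t=2^{-k}$ with $K\delta\le t<2K\delta$. By Lemma 2(b), there is a point $w''\in F_t$ with $\|w''-w'\|\le t$, and we have $q^\top w''\le v(Z)+2\Gamma^5t$. On the other hand, $\psi\ge V(-t)\ge V(0)-2\Gamma^3t$ holds on $F_t$, which gives $q^\top w\ge v(Z)-\Gamma^5t$ for all $w\in F_t$. Thus, $w''$ and $w^*$ are both $\Gamma^6t$-optimal in $F_t$, and

$$\|w'-w^*\|\le t+\Gamma^5k^2\sqrt t\le\Gamma^{26}\sqrt\delta\,\log_2^2(1/\delta).\qquad∎$$

**Remark 2.** *Theorem 2 also covers tolerances. Suppose that a solver accepts $w$ if no constraint is violated by more than $\delta$ and if, for some $I\in\mathcal I$, all rows in $I$ are active up to $\delta$. The accepted points are exactly the feasible points of the instances whose right-hand sides differ from $(a,b)$ by at most $\delta$ per entry. A best accepted point is optimal for one of these instances, so the theorem applies if they are $R$-bounded. Only the condition $I\in\mathcal I$ has to be checked exactly. This requires solving one linear system that does not involve $x$.*

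## 5. Errors in the Follower's Matrix and Cost

We first show that the exact check in Remark 2 cannot be dropped. Afterward, we prove what remains true if $D$ and $e$ are inexact.

### 5.1. An Instability that Survives the Noise

For even $k$, let $\bar Z$ be the instance

$$
\begin{aligned}
\min_{x,y}\quad & x_0\\
\text{s.t.}\quad & x_0+y_i\ge1/2\ \text{ for } i\in[k],\qquad-\mathbf 1\le(x,y)\le\mathbf 1,\\
& y\in\operatorname*{arg\,min}_{y'}\Big\{k^{-4}\sum_{i=1}^ky'_i:\ y'_i\ge\pm(x_i-y'_0)\ \text{ for } i\in[k]\Big\},
\end{aligned}\tag{12}
$$

with $x=(x_0,\dots,x_k)$ and $y=(y_0,\dots,y_k)$. Here, $N=9k+6$. The follower computes a median $y_0$ of $x_1,\dots,x_k$, and the leader wants it to be far from all these numbers. The noise breaks every tie between medians, but among exponentially many ties, one is broken only very weakly.

**Theorem 3.** *Let $\bar Z$ be given by (12) and let $0<\sigma\le k^{-10}$. Set $h:=\exp(-k/50)$. With probability $1-O(1/k)$, uniformly in $\sigma$, the instance $Z$ is $2$-bounded and feasible with $v(Z)\ge0.4$, and the following holds.*

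*(a) Some point $(x,y)$ of the shared-constraint set has objective value at most $0.2$, and $y$ is optimal for the follower up to the additive error $h$.*

*(b) Changing one entry of $e$ by at most $h$ gives a $2$-bounded instance with optimal value at most $0.2$. The same can be achieved with one entry of $D$.*

*Proof.* Let $k$ be large. Except for an exponentially small probability, all entries of the noise have absolute value at most $k\sigma\le k^{-9}$. The upper-level bounds then imply that $Z$ is $2$-bounded. On $[-2,2]^n$, the noise changes each slack and the leader's objective by at most $0.01$.

*The exact problem.* Let $\|x\|_\infty\le1$ and let $y$ be feasible for the follower. Then $y_i\ge|x_i-y_0|-k^{-9}(k+2)(\|y\|_\infty+1)$ holds for all $i\in[k]$. This implies

$$k^4e^\top y\ge\tfrac12\|y\|_\infty-\max_{i\in[k]}|x_i|-k^{-2}.\tag{13}$$

For $x=(3/4,0,\dots,0)$, the point $(0,k^{-2}\mathbf 1)$ is feasible for the follower. By (13), an optimal response exists and satisfies $\|y\|_\infty\le5/k$. It fulfills the upper-level constraints, so $Z$ is feasible.

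By (4), every feasible point has $k+1$ active lower-level rows. Hence, both rows of some pair $i$ are active, which gives $y_i\le0.01$. The coupling constraint then yields $x_0\ge0.48$, and thus $v(Z)\ge0.4$.

*Nearly optimal responses.* Let $\Sigma$ be the set of vectors $s\in\{\pm1\}^k$ with $\mathbf 1^\top s=0$. For $s\in\Sigma$, select the $k$ rows that stem from $y_i\ge s_i(x_i-y_0)$. Write their submatrix of $D$ as $(u,T)$, where $u$ is the column of $y_0$. Up to the noise, $u=s$ and $T=\mathrm{Id}$. Define

$$z_s:=(1,-T^{-1}u),\qquad\lambda:=T^{-\top}(e_1,\dots,e_k)^\top,\qquad X_s:=e^\top z_s.$$

Then $\|T^{-1}u-s\|_\infty\le3k^2\sigma$, $\lambda\ge\tfrac12k^{-4}\mathbf 1$, and

$$e=(u,T)^\top\lambda+X_s\mathbf 1_0.\tag{14}$$

Let $x=(0.1,s/2)$ and $y_0=0$, and choose $y_1,\dots,y_k$ so that the selected rows are active. Then $y_i=1/2+o(1)$ holds for $i\in[k]$. Thus, $(x,y)$ lies in the shared-constraint set and has objective value at most $0.2$.

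By (13), every better response $y'$ satisfies $|y'_0|\le3k$. By (14), $y$ is therefore optimal up to $3k|X_s|$. It becomes exactly optimal if we subtract $X_s$ from $e_0$, or if we add $X_s/\lambda_1$ to $u_1$. Neither change affects its feasibility because $y_0=0$. Hence, (a) and (b) follow if $|X_s|\le k^{-9}h$ holds for some $s\in\Sigma$.

*Existence of $s$.* We condition only on a matrix $D$ whose noise is bounded as above, so that $e$ is still Gaussian. We have $|\bar e^\top z_s|\le\sigma$ and $z_s^\top z_{s'}=s^\top s'+O(1)$. Thus, the variables $Y_s:=X_s/(\sigma\|z_s\|)$ are jointly Gaussian with variance $1$, mean $O(k^{-1/2})$, and correlations $r_{ss'}=s^\top s'/k+O(1/k)$.

Let $W$ be the number of $s\in\Sigma$ with $|Y_s|\le h$, and let $p:=2h/\sqrt{2\pi}$. Each of these events has probability between $(1-O(1/k))p$ and $p$. If $|s^\top s'|\le2k/5$, then $|r_{ss'}|\le1/2$, and bounding the joint density shows that both events occur with probability at most $(1+r_{ss'}^2)p^2$.

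For independent and uniformly distributed $s,s'\in\Sigma$, we have $\mathbb E(s^\top s')^2=k^2/(k-1)$. Moreover, $s^\top s'/2$ is a centered sum of $k/2$ signs drawn without replacement. Hoeffding's (1963) inequality for such sums gives $\mathbb P(|s^\top s'|>2k/5)\le2\exp(-k/25)=2h^2$. Therefore,

$$\mathbb EW^2\le|\Sigma|^2\big((1+O(1/k))p^2+2h^2p\big)=(1+O(1/k))(\mathbb EW)^2.$$

By Chebyshev's inequality, $W\ge1$ holds with probability $1-O(1/k)$. Since $\sigma\|z_s\|\le k^{-9}$, this completes the proof. ∎

### 5.2. Robust Decisions of the Leader

In Lemma 2, the leader adapts $x$ to the error. We now look for one decision that works for all small errors and, in the spirit of Besançon et al. (2024), for all nearly optimal responses. This requires a basis for which $D_I$ itself is well conditioned. We find it by adding a small barrier term to the objective.

Fix $t:=\gamma:=\Gamma^{-6}$. For $I\in\mathcal I$, let

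$$\kappa_I:=|\det D_I|\,(1,\lambda_I),\qquad\Phi_I:=\sum_j\ln\kappa_{I,j},\qquad\beta_I:=\gamma\max\{0,\Gamma^2-\Phi_I\}.$$

By Cramer's rule, the $n_y+1$ entries of $\kappa_I$ are absolute values of maximal minors of $\hat D$. Let $U$ be as in Lemma 1. If $U(Z,t)<1$, let $I^*$ be a basis that attains the minimum.

A *direction* is a change $\Delta=\xi z^\top$ of $\hat D$, where $\xi\in\mathbb R^{\ell+1}$ is fixed and $z$ is either a fixed unit vector or a row of $\hat D$ at which $\xi$ vanishes. Along $Z+s\Delta$, the direction does not change, and all maximal minors are affine in $s$. We call $I\in\mathcal I$ *growing* if each of its $n_y+1$ minors is nondecreasing in absolute value for $s\ge0$. Such a basis stays dual feasible and growing for all $s\ge0$.

**Lemma 5.** *Let $\Gamma'\ge\Gamma$ and $s:=(\Gamma')^{-52}$, and let $\Delta$ be a direction with $\|\xi\|\le\Gamma'$. Let $\mathcal E$ be the event that $\|Z\|\le\Gamma$, that $U(Z,t)<1$, that $I^*$ is growing, and that some entry of $\kappa_{I^*}$ at least doubles from $Z$ to $Z+s\Delta$. Then $\mathbb P(\mathcal E)\le7\Gamma^6/\Gamma'$.*

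*Proof.* Let $U^+$ be defined like $U$, but with $\beta_I=\infty$ for all bases that are not growing. Let $\mathcal R$ be the event that $Z$ is $\Gamma'$-regular, and set $\varepsilon:=(\Gamma')^{-9}$.

On $\mathcal R$, we have $\|s\Delta\|\le(\Gamma')^{-50}$. Lemma 2(a), applied with $\Gamma'$, gives $V_I(Z+s\Delta,t-\varepsilon)\le V_I(Z,t)+\varepsilon$ for all $I\in\mathcal I$. For growing bases, $\beta_I$ does not increase along $\Delta$. On $\mathcal E$, the basis $I^*$ also attains $U^+(Z,t)$. Its penalty drops by at least $\gamma\ln2$, because Hadamard's inequality gives $\Phi_{I^*}\le\Gamma^2-1$. In all cases, we thus have

$$U^+(Z+s\Delta,t-\varepsilon)\le U^+(Z,t)+\varepsilon+1_{\mathcal R^c}-\gamma\ln2\cdot1_{\mathcal E\cap\mathcal R}.$$

On the other hand, (2), applied conditionally on $z$, and Lemma 1 yield

$$\mathbb E\,U^+(Z+s\Delta,t-\varepsilon)\ge\mathbb E\,U^+(Z,t)-(\Gamma')^{-49}-(\Gamma')^{-8}.$$

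Theorem 1 gives $\mathbb P(\mathcal R^c)\le2/\Gamma'$. Taking expectations in the first inequality, we obtain $\gamma\ln2\cdot\mathbb P(\mathcal E\cap\mathcal R)\le3/\Gamma'$, and the claim follows. ∎

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that the following holds for $\eta:=\Gamma^{-\alpha}$ with probability at least $1-5/\Gamma$. If $Z$ is $R$-bounded and feasible, then there is a decision $\hat x$ with the following properties for every instance $Z'$ with $\|Z'-Z\|\le\eta$.*

*(a) The follower's problem of $Z'$ has an optimal solution at $\hat x$.*

*(b) Let $y'$ violate no constraint of this problem by more than $\eta$ and exceed its optimal value by at most $\eta$. Then $(\hat x,y')$ satisfies the upper-level constraints of $Z'$, and its objective value in $Z'$ is at most $v(Z)+1/\Gamma$.*

*Proof.* Each of the following three events fails with probability at most $1/\Gamma$:

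- $\|Z\|\le\Gamma$;
- $V(t)\le V(0)+\Gamma^{-4}$;
- all maximal minors of $\hat D$ have absolute value at least $2^{-\Gamma n_y}$.

The second bound follows from Lemma 1. For the third, write each of the at most $2^N$ minors as a product of distances of rows to the span of the previous rows, and apply (3) to each factor.

Assume these events, and let $Z$ be $R$-bounded and feasible. Then $\beta_I\le2\Gamma^{-4}$ holds for all $I\in\mathcal I$, so that $U(Z,t)\le V(0)+3\Gamma^{-4}<1$. With $I:=I^*$, we obtain a point $\hat w=(\hat x,\hat y)\in Q_I(Z,t)$ with $q^\top\hat w\le v(Z)+\Gamma^{-2}$. Write $\lambda=\lambda_I$.

*Bounds on the multipliers.* The direction that adds $sD_i$ to $e^\top$, with $i\in I$, increases $\lambda_i$ by $s$. It changes neither the other multipliers nor $\det D_I$. The direction that adds $se^\top$ to every row of $D$ multiplies $\det D_I$ by $1+s\|\lambda\|_1$ and leaves the other entries of $\kappa_I$ unchanged. In both cases, $I$ is growing.

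We apply Lemma 5 to all $\ell+1$ directions of these two types, with $\Gamma'=\Gamma^8$ and $s_1:=(\Gamma')^{-52}$. Except for probability $1/\Gamma$, we get

$$\lambda\ge s_1\mathbf 1,\qquad\|\lambda\|_1\le1/s_1.\tag{15}$$

*Bound on the inverse.* Let $i\in[\ell]$, let $z$ be a signed coordinate vector, and let $\hat\lambda\in s_1\mathbb Z\cap[0,1/s_1]$. Consider the direction that adds $sz^\top$ to $D_i$ and $s\hat\lambda z$ to $e$. There are at most $\Gamma/s_1^2$ such directions. If $i\in I$ and $g:=D_I^{-\top}z$, the Sherman–Morrison formula shows that the minors of $I$, with their initial signs removed, evolve as

$$|\det D_I|\,\big(1+sg_i,\ (1+sg_i)\lambda+s(\hat\lambda-\lambda_i)g\big).$$

Choose $i$ and $z$ so that $g_i>0$ is the largest absolute value of an entry of $D_I^{-1}$, and choose $\hat\lambda$ with $|\hat\lambda-\lambda_i|\le s_1$. By (15), we have $g_i\lambda_j+(\hat\lambda-\lambda_i)g_j\ge0$ for all $j\in I$, so $I$ is growing.

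We apply Lemma 5 to all directions of this type, with $\Gamma'=\Gamma^9/s_1^2$ and $s_2:=(\Gamma')^{-52}$. Except for probability $1/\Gamma$, we get $g_i<1/s_2$.

*Robustness.* Let $L:=\Gamma/s_2$, which is a fixed power of $\Gamma$, and let $\eta:=L^{-8}$. We have shown that $\|D_I^{-1}\|\le L$, $\lambda\ge\mathbf 1/L$, and $\|\lambda\|_1\le L$. All slacks of $\hat w$ outside $I$ are at least $1/L$.

Let $\|Z'-Z\|\le\eta$. Then $(D'_I)^{-1}$ has operator norm at most $2L$. The new multiplier satisfies $\|\lambda'-\lambda\|\le4L^2\eta$, so that $\lambda'\ge\mathbf 1/(2L)$ and $\|\lambda'\|_1\le2L$. The point $y^\circ:=(D'_I)^{-1}(b'_I-C'_I\hat x)$ satisfies $\|y^\circ-\hat y\|\le2L^2\eta$. It is thus feasible and optimal for the follower, which proves (a).

Let $y'$ be as in (b), and let $u:=D'_I(y'-y^\circ)$ be its slack vector on $I$. Then $u\ge-\eta\mathbf 1$ and $(\lambda')^\top u\le\eta$, which gives $\|u\|_\infty\le6L^2\eta$. Hence, $\|y'-\hat y\|\le2L^4\eta$. The upper-level slacks and the objective value of $(\hat x,y')$ in $Z'$ therefore differ from those of $\hat w$ in $Z$ by at most $5L^{-3}$. This proves (b). ∎

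**Corollary 1.** *Let $\Delta$ be an error in all data with $\|\Delta\|\le\eta$ that is independent of $Z$. With probability at least $1-11/\Gamma$, the following holds. If $Z$ and $Z+\Delta$ are $R$-bounded, then either both are infeasible or $|v(Z+\Delta)-v(Z)|\le1/\Gamma$.*

*Proof.* By (2), the property in Theorem 4 fails for $Z+\Delta$ with probability at most $5/\Gamma+\eta/\sigma\le6/\Gamma$. Suppose that it holds for both instances. Then feasibility of one implies feasibility of the other, and each optimal value exceeds the other by at most $1/\Gamma$. ∎

## 6. Conclusion

We determined which instabilities of bounded linear bilevel problems with coupling constraints survive Gaussian noise in all data. Outside of $(D,e)$, the optimal value is calm with polynomial constants with high probability (Theorem 2). Errors in $(D,e)$ and optimality tolerances can require exponential precision (Theorem 3). Even then, a nearly optimal robust decision of the leader exists (Theorem 4).

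For the solution-set mapping, we obtained polynomial constants only in a square-root estimate. We have not shown that its calmness modulus is polynomial. Our exponents, especially in Theorem 4, are also far too large to prescribe tolerances in practice. It would be useful to reduce them and to extend the analysis to integer variables and to noise that preserves sparsity.
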